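# Error Probabilities of Average Cost Temporal Difference Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that a temporal difference method for a finite-state average cost problem misses its limit by more than $\epsilon$ after $t$ transitions. For LSPE(λ) with a constant stepsize, and for LSTD(λ), this probability decays exponentially. Under a mild condition on self-transitions, we prove that the exponent is the best possible for any consistent method, for large as well as small $\epsilon$. Under the same condition, the exponent of recursive TD(λ) is zero, for every standard stepsize sequence and every deterministic averaging rule. For Polyak averaging with stepsizes of order $t^{-a}$, $1/2<a<1$, we show that the probability is $\exp\{-\Theta((\epsilon t)^{1/(2-a)})\}$.

## 1 Introduction

We study the evaluation of one stationary policy of a finite Markov decision process under the average cost criterion, with the bias function approximated by a linear combination of basis functions. The oldest method for this purpose is TD(λ), a stochastic approximation (SA) algorithm due to Sutton [1], whose average cost form was given by Tsitsiklis and Van Roy [2]. Two least squares methods have the same limit $r^*$: LSTD(λ), due to Bradtke and Barto [3] and Boyan [4], and LSPE(λ), due to Bertsekas and Ioffe [5].

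Yu and Bertsekas [6] extended LSPE(λ) to average cost problems and proved that it obeys the same central limit theorem as LSTD(λ). By the analysis of Konda [7], which takes the average cost as known, the covariance in that theorem is optimal among TD methods. However, TD(λ) with Polyak averaging attains it too. Thus the central limit theory does not distinguish the three methods, although the least squares methods were much more reliable in the experiments of [6].

In this paper we ask whether the methods are equally reliable in the following sense: for fixed $\epsilon$, how fast does the probability of an error larger than $\epsilon$ tend to zero? Under a condition satisfied by all three examples of [6], we obtain the following answers.

1. LSPE(λ) and LSTD(λ) have error probability $e^{-t(J(\epsilon)+o(1))}$ for all but countably many $\epsilon$. Here $J(\epsilon)>0$, and no consistent method has a larger exponent (Props. 1 and 2).
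2. Recursive TD(λ) has error probability $e^{-o(t)}$, whatever its deterministic stepsizes and averaging weights (Prop. 3).
3. With Polyak averaging and stepsizes of order $t^{-a}$, the logarithm of the error probability is of exact order $-(\epsilon t)^{1/(2-a)}$ (Prop. 4).

Consequently, as $\delta\to0$, confidence $1-\delta$ requires on the order of $\log(1/\delta)$ samples with least squares, and on the order of $\log^{2-a}(1/\delta)$ samples with averaged TD(λ).

The reason lies in the absence of discounting. While the chain rests at one state, the temporal difference does not depend on the current weight vector, so nothing pulls the iterate back. Long rests at two states with different costs can therefore carry TD(λ) arbitrarily far, using a vanishing fraction of the samples. The least squares methods give those samples vanishing weight.

Finite-sample upper bounds are available for LSTD [8, 9], for average cost LSPE [10], and for averaged linear SA and TD [11, 12]. They do not identify error exponents. The closest negative results are those of Chen, Maguluri, and Zubeldia [13] and Khodadadian and Zubeldia [14], who show that exponential tail bounds fail in general for SA with multiplicative noise; see also [15] for Markovian noise. Their impossibility results concern a class of iterations whose sampled mappings may expand distances. They do not settle the question for TD(λ), whose linear part is nonexpansive along every trajectory in suitable norms (Lemma 6). To our knowledge, Props. 2–4 are new, apart from the case of LSTD(λ) with small $\epsilon$, which follows directly from standard large deviations theory.

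Several of our tools are classical. Prop. 1 is the change of measure argument of Bahadur [16], and we use the large deviation principle for Markov chains [17]. The determinant argument in Lemma 2 is of the type used by Lai and Wei [18]. Trajectory-wise inequalities for TD methods go back to Schapire and Warmuth [19], and Lemmas 4 and 5 use standard SA techniques [20]. A related effect, in which one long excursion spoils a time average, is known for reflected random walks [21].

Section 2 defines the algorithms and the projected equation of a general stationary law. Section 3 treats the least squares methods. Sections 4 and 5 treat TD(λ), first in general and then with Polyak averaging.

## 2 Preliminaries: the Algorithms and the Projected Equation

Let $x_0,x_1,\ldots$ be a Markov chain on $\{1,\ldots,n\}$ with transition matrix $P$, fixed initial state, and transition costs $g(i,j)$. Let $\Phi$ be the $n\times s$ matrix with rows $\phi(i)'$, let $e$ be the vector of ones, and fix $\lambda\in[0,1)$. The following two assumptions, which are those of [6], are in force throughout.

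**Assumption 1.** *The matrix $P$ is irreducible.*

**Assumption 2.** *The matrix $[\,\Phi\;\;e\,]$ has rank $s+1$.*

The next assumption is used only where stated.

**Assumption 3.** *We have $P_{ii}>0$ for all $i$, and the costs $g(i,i)$ are distinct.*

It holds in Example 1 of [6], and with probability 1 in the randomly generated Examples 2 and 3.

We number the states so that $\phi(1)\ne\phi(2)$. A sequence of states is *admissible* if all its transitions have positive probability, and we put
$$\ell=\max\{-\log P_{ij}\mid P_{ij}>0\}.$$
We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_B^2=v'Bv$. Constants $C$ may depend on the problem and on the parameters of the algorithm, but not on time, on the trajectory, or on $\epsilon$.

### 2.1 The Algorithms

Write $\phi_k=\phi(x_k)$ and $g_k=g(x_k,x_{k+1})$, and define
$$z_k=\lambda z_{k-1}+\phi_k,\quad z_{-1}=0,\qquad Z_k=z_k(\phi_{k+1}-\phi_k)',\qquad \eta_t=\frac1{t+1}\sum_{k=0}^t g_k,$$
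$$B_t=\beta I+\sum_{k=0}^t\phi_k\phi_k',\qquad A_t=\sum_{k=0}^tZ_k,\qquad b_t=\sum_{k=0}^tz_k(g_k-\eta_t).$$
The constant $\beta>0$ is arbitrary and serves to make $B_t$ invertible. The vector $b_t$ is the version in [6, footnote 1]; the other version is discussed in Remark 2. The LSPE(λ) and LSTD(λ) iterates are, respectively,
$$r_{t+1}=r_t+\gamma B_t^{-1}(A_tr_t+b_t),\qquad \hat r_{t+1}=-A_t^{-1}b_t, \tag{1}$$
with a pseudoinverse if $A_t$ is singular. As in [6, Prop. 4], we take $\gamma\in(0,1]$, with $\gamma<1$ if $\lambda=0$.

Recursive TD(λ) is the algorithm of [2]:
$$\begin{aligned}\tilde\eta_{k+1}&=\tilde\eta_k+c\gamma_k(g_k-\tilde\eta_k),\\ \tilde r_{k+1}&=\tilde r_k+\gamma_k\big(Z_k\tilde r_k+z_k(g_k-\tilde\eta_k)\big).\end{aligned} \tag{2}$$
Here $c>0$, and the stepsizes are deterministic, positive and nonincreasing, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. We allow any output of the form
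$$\bar r_t=\sum_{k=0}^tw_{t,k}\tilde r_k, \tag{3}$$
where the weights are deterministic and nonnegative, sum to 1, and satisfy $w_{t,k}\to0$ as $t\to\infty$ for each $k$. This includes the last iterate, Polyak averaging, and tail averaging. All initial iterates are fixed.

### 2.2 The Projected Equation of a Stationary Law

By a *law* we mean a shift-invariant probability measure $Q$ on the two-sided admissible sequences. The laws form a convex set, compact in the weak topology. Under a law we put $z_k=\sum_{j\ge0}\lambda^j\phi_{k-j}$, and we define the continuous functions
$$\eta(Q)=E_Qg_0,\qquad \bar z(Q)=E_Qz_0,\qquad B(Q)=E_Q\phi_0\phi_0',$$
$$A(Q)=E_QZ_0,\qquad b(Q)=E_Q\big[z_0(g_0-\eta(Q))\big].$$

We call $Q$ *singular* if $v'\phi_1=v'\phi_0$ holds $Q$-almost surely for some $v\neq0$, and *regular* otherwise. By Assumptions 1 and 2, a law that gives positive probability to every admissible transition is regular.

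**Lemma 1.**

*(a) There are symmetric matrices $V_k$, bounded uniformly over $k$ and over trajectories, such that*
$$Z_k+Z_k'=V_{k+1}-V_k-(1+\lambda)(z_{k+1}-z_k)(z_{k+1}-z_k)'. \tag{4}$$

*(b) If $Q$ is regular, then $v'A(Q)v<0$ for all $v\ne0$, and $I+\gamma B(Q)^{-1}A(Q)$ is a contraction with respect to $\|\cdot\|_{B(Q)}$.*

*(c) If $v'\phi_1=v'\phi_0$ holds $Q$-almost surely, then*
$$v'A(Q)=0,\qquad v'b(Q)=\frac{\operatorname{Cov}_Q(v'\phi_0,g_0)}{1-\lambda}.$$

*Proof.* (a) Fix $v$, and put $f_k=v'\phi_k$, $u_k=v'z_k$ and $\Delta_k=u_k-u_{k-1}$. Then $f_{k+1}-f_k=\Delta_{k+1}-\lambda\Delta_k$, and
$$2u_k\Delta_{k+1}=u_{k+1}^2-u_k^2-\Delta_{k+1}^2,\qquad 2u_k\Delta_k=u_k^2-u_{k-1}^2+\Delta_k^2.$$
These relations give (4), with $v'V_kv=u_k^2-\lambda u_{k-1}^2+\lambda\Delta_k^2$.

(b) Taking expectations in (4) gives $2v'A(Q)v=-(1+\lambda)E_Q\Delta_1^2$. If this is zero, then $f_1=f_0$ almost surely, so $v=0$. Regularity also implies that $B(Q)$ is positive definite.

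Let $U$ be the unitary shift on $L^2(Q)$. By stationarity,
$$A(Q)v=E_Q\Big[\phi_0\sum_{j\ge0}\lambda^j(f_{j+1}-f_j)\Big].$$
Hence $\phi_0'(I+\gamma B(Q)^{-1}A(Q))v$ is the orthogonal projection of $m(U)f_0$ on the span of the components of $\phi_0$, where
$$m(\omega)=1-\gamma+\gamma\frac{(1-\lambda)\omega}{1-\lambda\omega}.$$
On the unit circle, $|m(\omega)|<1$ except at $\omega=1$, where $m(1)=1$. For $v\ne0$ we have $Uf_0\ne f_0$, so the spectral theorem gives $\|m(U)f_0\|_{L^2}<\|f_0\|_{L^2}$. The contraction property follows by compactness of the unit sphere.

(c) Here $u_0=f_0/(1-\lambda)$. This gives the second formula, and also $(1-\lambda)v'A(Q)=E_Q[f_1\phi_1'-f_0\phi_0']=0$. □

For regular $Q$ we define
$$r(Q)=-A(Q)^{-1}b(Q).$$
Let $Q_P$ be the law of the stationary chain with matrix $P$, and write $A=A(Q_P)$. Then $\eta^*=\eta(Q_P)$ is the average cost, and $r^*=r(Q_P)$ is the solution of the projected Bellman equation [2, 6].

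The relative entropy rate of a law is
$$H(Q)=E_Q\log\frac{Q(x_1\mid x_0,x_{-1},\ldots)}{P_{x_0x_1}}.$$
It is affine and lower semicontinuous, takes values in $[0,\ell]$, and vanishes only at $Q_P$. Put
$$F_k=(\phi_k\phi_k',\,Z_k,\,z_kg_k,\,z_k,\,g_k),\qquad \bar F_t=\frac1{t+1}\sum_{k=0}^tF_k.$$
We will use the following form of the process-level large deviation upper bound for finite irreducible chains [17, Section 6.5]. For $h\ge0$, the set $\mathcal K_h=\{E_QF_0\mid H(Q)\le h\}$ is compact, and for every open set $\mathcal O\supset \mathcal K_h$,
$$\limsup_{t\to\infty}\frac1t\log\Pr(\bar F_t\notin \mathcal O)\le-h. \tag{5}$$
The bound applies because $F_0$ is a uniform limit of functions of finitely many coordinates, and the initialization $z_{-1}=0$ changes $\bar F_t$ by only $O(1/t)$.

## 3 Error Exponent of LSPE(λ) and LSTD(λ)

Define
$$J(\epsilon)=\inf\{H(Q)\mid Q\text{ regular},\ \|r(Q)-r^*\|>\epsilon\},\qquad J_0=\inf\{H(Q)\mid Q\text{ singular}\},$$
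with $\inf\emptyset=\infty$. Both numbers are positive, since the laws involved lie outside a neighborhood of $Q_P$. The function $J$ is nondecreasing. We first show that it bounds the exponent of every consistent method, and then that the least squares methods attain it.

### 3.1 A Bound for All Consistent Methods

A *method* is a sequence of functions $\check r_t$ of the observations $(\phi_0,g_0,\ldots,g_{t-1},\phi_t)$. It is *consistent* if, for every finite-state problem satisfying Assumptions 1 and 2 and every initial state, $\check r_t$ converges in probability to the vector $r^*$ of that problem.

**Proposition 1.** *Every consistent method satisfies*
$$\limsup_{t\to\infty}-\frac1t\log\Pr(\|\check r_t-r^*\|>\epsilon)\le J(\epsilon),\qquad\forall\ \epsilon>0.$$

*Proof.* Let $Q$ be regular with $\|r(Q)-r^*\|>\epsilon$. Mixing $Q$ with a small multiple of $Q_P$ preserves these properties and does not increase $H$. So we may assume that every admissible word has positive probability.

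Let $Q_m$ be the Markov law of order $m$ that has the same marginals of length $m+1$ as $Q$. Then $Q_m\to Q$, and $H(Q_m)\le H(Q)$ because conditioning reduces entropy. Fix $m$ such that $\|r(Q_m)-r^*\|>\epsilon$.

The law $Q_m$ defines an irreducible chain on the admissible words of length $m$. Assign features and costs according to last letters, and start the chain at a word ending in $x_0$. This problem satisfies Assumptions 1 and 2, and its solution is $r(Q_m)$.

Under this chain the event $\|\check r_t-r^*\|>\epsilon$ has probability tending to 1. Also, the log-likelihood ratio of the first $t$ transitions with respect to $P$, divided by $t$, tends to $H(Q_m)$ by the ergodic theorem. Hence for every $\xi>0$ the event has probability at least $(1-o(1))e^{-t(H(Q)+\xi)}$ under $P$. □

### 3.2 Optimality of the Least Squares Methods

The LSPE(λ) iterate depends on the whole history of the averages $\bar F_k$, and its iteration matrices may be unstable for long periods. The next lemma limits the effect of such periods.

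**Lemma 2.** *There are constants $C$ and $p$ such that $\|r_t\|\le C(t+1)^p$ for all $t$, on every trajectory.*

*Proof.* Let $M_t=I+\gamma B_t^{-1}A_t$, fix $v$, and put $f_k=v'\phi_k$. Changing the order of summation gives $B_tM_tv=\beta v+\sum_{k=0}^t\phi_ky_k$, where
$$y_k=(1-\gamma)f_k+\gamma(1-\lambda)\sum_{j=k+1}^t\lambda^{j-k-1}f_j+\gamma\lambda^{t-k}f_{t+1}.$$
Each $y_k$ is a convex combination of $f_k,\ldots,f_{t+1}$. Summed over $k$, the coefficient of $f_j$ is at most 1 for $j\le t$, and at most $1/(1-\lambda)$ for $j=t+1$. The Cauchy–Schwarz and Jensen inequalities therefore give
$$\|M_tv\|_{B_t}^2\le\beta\|v\|^2+\sum_{k=0}^ty_k^2\le\|v\|_{B_t}^2+\frac{f_{t+1}^2}{1-\lambda}.$$

Put $l_t=\phi_{t+1}'B_t^{-1}\phi_{t+1}$. Then $f_{t+1}^2\le l_t\|v\|^2_{B_t}$, $B_{t+1}\preceq(1+l_t)B_t$, and $1+l_t=\det B_{t+1}/\det B_t$. By Bernoulli's inequality,
$$\|M_tv\|_{B_{t+1}}^2\le\Big(\frac{\det B_{t+1}}{\det B_t}\Big)^{1+1/(1-\lambda)}\|v\|_{B_t}^2.$$
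These factors telescope, and $\beta I\preceq B_t\preceq C(t+1)I$. So all the products $M_t\cdots M_k$ are bounded by a single polynomial in $t$. Since $\|B_k^{-1}b_k\|\le C(k+1)$, the result follows from (1). □

It follows that when the current averages are close to those of a regular law, the earlier history is immaterial.

**Lemma 3.** *Let $Q$ be regular and $\xi>0$. There are an open neighborhood $\mathcal O$ of $E_QF_0$ and a time $t_0$ such that, on every trajectory, $t\ge t_0$ and $\bar F_t\in \mathcal O$ imply*
$$\|r_{t+1}-r(Q)\|<\xi,\qquad\|\hat r_{t+1}-r(Q)\|<\xi.$$

*Proof.* For LSTD(λ) this follows by continuity. For LSPE(λ), write
$$r_{k+1}-r(Q)=M_k(r_k-r(Q))+\gamma B_k^{-1}(A_kr(Q)+b_k). \tag{6}$$
Choose $\rho<1$ larger than the contraction modulus in Lemma 1(b), and let $\xi'>0$.

We have $\|\bar F_k-\bar F_t\|\le C(t-k)/(t+1)$ for $k\le t$. Hence, if $\alpha>0$ and $\mathcal O$ are small enough and $t$ is large, then for all $k\in[(1-\alpha)t,t]$ we have $\|M_k\|_{B(Q)}\le\rho$, and the last term of (6) has $B(Q)$-norm at most $\xi'$. By Lemma 2,
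$$\|r_{t+1}-r(Q)\|_{B(Q)}\le C\rho^{\alpha t}(t+1)^p+\frac{\xi'}{1-\rho}.$$
Taking $\xi'$ small and $t_0$ large proves the claim. □

**Proposition 2.** *Let $p_t(\epsilon)$ denote either $\Pr(\|r_t-r^*\|>\epsilon)$ or $\Pr(\|\hat r_t-r^*\|>\epsilon)$.*

*(a) For every $\epsilon>0$,*
$$\liminf_{t\to\infty}-\frac1t\log p_t(\epsilon)\ge\min\{J(\epsilon-),J_0\}>0.$$

*(b) Under Assumption 3, $J(\epsilon)\le J_0<\infty$ for all $\epsilon>0$, and at every continuity point of $J$,*
$$\lim_{t\to\infty}-\frac1t\log p_t(\epsilon)=J(\epsilon).$$

*Proof.* (a) Let $0<\epsilon'<\epsilon$ and $0\le h<\min\{J(\epsilon'),J_0\}$. Every law with $H(Q)\le h$ is regular and satisfies $\|r(Q)-r^*\|\le\epsilon'$. Cover $\mathcal K_h$ by finitely many neighborhoods from Lemma 3, with $\xi=\epsilon-\epsilon'$. For large $t$, an error larger than $\epsilon$ at time $t+1$ forces $\bar F_t$ to lie outside their union. The claim follows from (5).

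(b) Let $Q^i$ be the law concentrated on the constant sequence $i$. It is singular, so $J_0<\infty$.

Let $Q$ be any singular law, with corresponding vector $v$. By Assumption 2 there are states $i,j$ with $v'\phi(i)\ne v'\phi(j)$. Put
$$Q'=(1-\alpha)Q+\tfrac\alpha2(Q^i+Q^j).$$
Lemma 1(c) applies to $Q'$, so $v'A(Q')=0$. Moreover, $v'b(Q')$ is a polynomial in $\alpha$, and its value at $\alpha=1$ is
$$\frac{v'(\phi(i)-\phi(j))\,(g(i,i)-g(j,j))}{4(1-\lambda)}\ne0.$$
Thus $v'b(Q')\ne0$ for all sufficiently small $\alpha>0$.

Fix such an $\alpha$, and consider the regular laws $Q''=(1-\alpha')Q'+\alpha'Q_P$. As $\alpha'\downarrow0$, we have $v'A(Q'')\to0$, while
$$v'A(Q'')\,r(Q'')=-v'b(Q'')\to-v'b(Q')\ne0.$$
Hence $\|r(Q'')\|\to\infty$. Since $H(Q'')\le H(Q)+\alpha\ell$, we obtain $J(\epsilon)\le H(Q)+\alpha\ell$ for every $\epsilon$, and therefore $J(\epsilon)\le J_0$.

By part (a) both methods are consistent. The limit now follows from part (a) and Prop. 1. □

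**Remark 1.** For $\lambda=0$, the vector $r(Q)$ depends only on the distribution of $(x_0,x_1)$. We may then take $m=1$ in the proof of Prop. 1, and $J(\epsilon)$ becomes an infimum over $n\times n$ transition matrices $\tilde P$. In Example 1 of [6], the constraint is $|(\tilde P_{12}+\tilde P_{21})^{-1}-2/3|>\epsilon$.

**Remark 2.** The main text of [6] uses $\sum_kz_k(g_k-\eta_k)$ in place of $b_t$. Lemma 2 holds unchanged for this version. For each $\xi>0$, by (5), outside an event of exponentially small probability we have $|\eta_k-\eta^*|\le\xi$ for all $k\in[\xi t,t]$. The two versions of $b_k/(k+1)$ then differ by at most $C\xi$ for $k\in[t/2,t]$. The proof of Lemma 3, with $Q=Q_P$, thus gives a positive exponent for this version too. We do not claim that this exponent is optimal.

## 4 Error Exponent of Recursive TD(λ)

With $\theta_k=(\tilde\eta_k,\tilde r_k)$, iteration (2) can be written as
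$$\theta_{k+1}=\theta_k+\gamma_k(G_k\theta_k+q_k),\qquad G_k=\begin{bmatrix}-c&0\\-z_k&Z_k\end{bmatrix},\quad q_k=\begin{bmatrix}cg_k\\z_kg_k\end{bmatrix}.$$
Let $G(Q)$ and $q(Q)$ be the means of $G_0$ and $q_0$ under $Q$. For regular $Q$, the eigenvalues of $G(Q)$ have negative real parts, and the equilibrium is $\theta(Q)=(\eta(Q),r(Q))$. Define
$$\Gamma(m,k)=\sum_{j=m}^{k-1}\gamma_j,\qquad \Psi_Q(u,\theta)=\theta(Q)+e^{uG(Q)}(\theta-\theta(Q)),\quad u\in[0,\infty],$$
where the exponential is zero at $u=\infty$.

Suppose that $\theta=(\eta,r)$ with $\eta\in[\min g,\max g]$. Then the first component of $\Psi_Q(u,\theta)$ stays in this interval, and the second component is
$$r(Q)+e^{uA(Q)}(r-r(Q))+O(1), \tag{7}$$
uniformly in $Q$, $u$ and $r$. Indeed, the remainder is
$$-(\eta-\eta(Q))\int_0^ue^{(u-u')A(Q)}\bar z(Q)e^{-cu'}du',$$
and $\|e^{uA(Q)}\|\le1$ by Lemma 1(b).

### 4.1 Approximation by the Mean Flow

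In the next two lemmas, the trajectory is arbitrary up to time $m$. Afterwards it follows a transition matrix $\tilde P$ whose positive entries are in the same positions as those of $P$. We let $Q$ be the stationary law of $\tilde P$, and we allow constants to depend on $\tilde P$.

**Lemma 4.** *For $k\ge m$, each entry of $G_k-G(Q)$ and of $q_k-q(Q)$ has the form $D_{k+1}+Y_k-Y_{k+1}$, where the $D_k$ are bounded martingale differences and the $Y_k$ are bounded.*

*Proof.* For a centered function of $(x_k,x_{k+1})$, this follows from the Poisson equation of $\tilde P$. The remaining entries are components of terms $z_kf_k$ with $f_k=f(x_k,x_{k+1})$. Let $\psi$ solve
$$\psi(i)=\sum_j\tilde P_{ij}\big(f(i,j)+\lambda\psi(j)\big),$$
and put $\psi_k=\psi(x_k)$. Then
$$z_kf_k=z_k(f_k+\lambda\psi_{k+1}-\psi_k)+(z_k\psi_k-z_{k+1}\psi_{k+1})+\phi_{k+1}\psi_{k+1}.$$
The first term is a martingale difference and the second telescopes. The third is of the type already treated, and has the same mean under $Q$ as $z_kf_k$. □

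**Lemma 5.** *With probability 1, $\theta_k\to\theta(Q)$. Furthermore, as $m\to\infty$,*
$$\sup_{k\ge m}\frac{\|\theta_k-\Psi_Q(\Gamma(m,k),\theta_m)\|}{1+\|\theta_m\|}\to0$$
*in conditional probability, uniformly over the history up to time $m$.*

*Proof.* Put $G=G(Q)$, $d_k=\theta_k-\theta(Q)$ and $\xi_k=G_k\theta(Q)+q_k$, and define
$$S_k=\sum_{j\ge k}\gamma_j(G_j-G),\qquad s_k=\sum_{j\ge k}\gamma_j\xi_j,\qquad \omega_m=\gamma_m+\sup_{k\ge m}(\|S_k\|+\|s_k\|).$$
By Lemma 4, summation by parts and Doob's inequality, both series converge with probability 1, and the conditional mean of $\omega_m^2$ is at most $C\sum_{j\ge m}\gamma_j^2$.

The vector $\hat d_k=(I+S_k)d_k+s_k$ satisfies
$$\hat d_{k+1}=\hat d_k+\gamma_kGd_k+\gamma_kS_{k+1}(G_kd_k+\xi_k).$$
When $\omega_m\le1/2$, this gives
$$\|\hat d_{k+1}-e^{\gamma_kG}\hat d_k\|\le C\gamma_k\omega_m(1+\|\hat d_k\|),\qquad k\ge m.$$
Since $G$ is stable, $\sum_{j=m}^{k-1}\gamma_j\|e^{\Gamma(j+1,k)G}\|\le C$. For sufficiently small $\omega_m$, induction on $k$ therefore gives $\|\hat d_k\|\le C(1+\|d_m\|)$, and then
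$$\sup_{k\ge m}\|d_k-e^{\Gamma(m,k)G}d_m\|\le C\omega_m(1+\|d_m\|).$$
This proves the second assertion. Applied at later and later starting times, the same inequality shows first that $d_k$ is bounded and then that $d_k\to0$. □

### 4.2 Arbitrary Stepsizes and Averaging Weights

**Proposition 3.** *Under Assumption 3, every algorithm of the form (2)–(3) satisfies*
$$\lim_{t\to\infty}\frac1t\log\Pr(\|\bar r_t-r^*\|>\epsilon)=0,\qquad\forall\ \epsilon>0.$$

*Proof.* We will alter the chain during at most two short time windows. A single large excursion might cancel in the average (3), so we compare two alterations and show that their outputs are far apart.

*A slow chain.* For $\alpha\in(0,1]$, let $P_\alpha$ agree with $(1-\alpha)I+\alpha P$ in rows 1 and 2, and with $P$ in the other rows. Let $Q_\alpha$ be its stationary law. If $\pi$ is the invariant distribution of $P$, then that of $P_\alpha$ is proportional to $\pi(i)/\alpha$ for $i=1,2$, and to $\pi(i)$ otherwise.

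Thus, as $\alpha\to0$, $Q_\alpha$ converges to a mixture $Q^\circ$ of $Q^1$ and $Q^2$ with positive weights. By Lemma 1(c), $A(Q^\circ)=0$ and $b(Q^\circ)\ne0$. With $A_\alpha=A(Q_\alpha)$ and $y_\alpha=r(Q_\alpha)-r^*$, it follows that
$$A_\alpha\to0,\qquad\|y_\alpha\|\to\infty. \tag{8}$$

*The windows.* Fix an integer $K$, and put $m_j=\lfloor jt/K\rfloor$ for $0\le j\le K$. Window $j$ is the interval $[m_j,m_{j+1})$. Let $\mu_{j,t}$ be the measure on $[0,\infty]$ that puts mass $w_{t,k}$ at $\Gamma(m_j,k)$ for each $k\in[m_j,t]$.

Take a sequence of times along which the lower limit of the expression in the proposition is attained. Passing to a subsequence, we may assume that
$$\Gamma(m_j,m_{j+1})\to\Gamma_j\in[0,\infty],\qquad \mu_{j,t}\to\mu_j\ \text{ weakly on }[0,\infty].$$
Then $\Gamma_0=\infty$, $\mu_0$ is the unit mass at $\infty$, and $\mu_K$ is concentrated at 0. From now on, let $j<K$ be the largest index with $\mu_j((0,\infty])>0$.

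For a set $S$ of windows, let $\Pr_S$ be the distribution obtained by using $P_\alpha$ in those windows and $P$ elsewhere. For events determined by the first $t$ transitions,
$$\Pr(\cdot)\ge e^{-\ell|S|(t/K+1)}\,{\Pr}_S(\cdot). \tag{9}$$

Define a deterministic sequence $(\eta_k^S,r^S_k)$ as follows. On $[0,m_1]$ it equals the equilibrium of the law used in window 0. In each later window it follows the flow $\Psi$ of the law used there, with time measured by $\Gamma$. By Lemma 5 and the condition $w_{t,k}\to0$, for fixed $\alpha$,
$$\bar r_t-\sum_kw_{t,k}r_k^S\to0\quad\text{in }{\Pr}_S\text{-probability}. \tag{10}$$

*The comparison.* For $S\subset\{0,\ldots,j-1\}$, consider
$$\Delta_t=\sum_kw_{t,k}\big(r_k^{S\cup\{j\}}-r_k^S\big).$$
The terms with $k<m_j$ vanish. The measure $\mu_{j+1}$ is concentrated at 0, and for fixed $\alpha$ the flows have bounded speed. So $\Delta_t$ changes by only $o(1)$ if we continue the flows of window $j$ up to time $t$. We distinguish two cases. In both, the $O(1)$ terms come from (7) and are uniform in $\alpha$.

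(i) Suppose that $\mu_j(\{\infty\})>0$. Take $S=\emptyset$. Then
$$\lim_t\Delta_t=\Big[\int(I-e^{uA_\alpha})\,d\mu_j(u)\Big]y_\alpha+O(1).$$
By (8) and dominated convergence, the matrix in brackets tends to $\mu_j(\{\infty\})I$ as $\alpha\to0$.

(ii) Suppose that $\mu_j(\{\infty\})=0$, so that $j\ge1$. Let $i<j$ be the largest index with $\Gamma_i=\infty$, let $u_0=\sum_{i<i'<j}\Gamma_{i'}<\infty$, and take $S=\{i\}$. In the limit, the flow leaves window $i$ at $\theta(Q_\alpha)$, and enters window $j$ with second component $r^*+e^{u_0A}y_\alpha+O(1)$. Hence
$$\lim_t\Delta_t=\Big[\int\big(I+e^{uA_\alpha}(e^{u_0A}-I)-e^{(u+u_0)A}\big)\,d\mu_j(u)\Big]y_\alpha+O(1).$$
As $\alpha\to0$, the matrix in brackets tends to
$$\Big[\int(I-e^{uA})\,d\mu_j(u)\Big]e^{u_0A}.$$
This matrix is invertible, because $\|e^{uA}\|<1$ for $u>0$ and $\mu_j((0,\infty))>0$.

In either case, (8) allows us to fix $\alpha$ with $\|\lim_t\Delta_t\|>2\epsilon+2$. For each large $t$ in the subsequence, one of the two deterministic averages is then at distance more than $\epsilon+1$ from $r^*$. By (9) and (10),
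$$\Pr(\|\bar r_t-r^*\|>\epsilon)\ge\tfrac12e^{-2\ell(t/K+1)}.$$
Since $K$ is arbitrary, the proposition follows. □

## 5 Rate of Decay under Polyak Averaging

In this section we let
$$\gamma_k=\gamma_0(k+1)^{-a},\quad \tfrac12<a<1,\qquad\bar r_t=\frac1{t+1}\sum_{k=0}^t\tilde r_k. \tag{11}$$
We first bound the speed at which TD(λ) can move away from $r^*$.

**Lemma 6.** *On every trajectory there are norms $|\cdot|_k$, defined for $k$ beyond a fixed time, such that*
$$|(I+\gamma_kZ_k)v|_{k+1}\le|v|_k,\qquad |v|_k=\sigma_k(1+O(\gamma_k))\|v\|,$$
*where $\sigma_k\in[1,2]$ is deterministic and nonincreasing. Moreover,*
$$|\tilde\eta_k|\le C,\qquad\|\tilde r_k\|\le C(k+1)^{1-a}.$$
*All these bounds are uniform over trajectories.*

*Proof.* Let $X_k=I-\gamma_kV_k$, which is positive definite for large $k$. By (4),
$$(I+\gamma_kZ_k)'X_{k+1}(I+\gamma_kZ_k)\preceq X_k+(\gamma_k-\gamma_{k+1})V_{k+1}+C\gamma_k^2I\preceq(1+\delta_k)X_k,$$
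where $\delta_k=C(\gamma_k-\gamma_{k+1}+\gamma_k^2)$ is summable. Take $\sigma_k^2=\prod_{j\ge k}(1+\delta_j)$ and $|v|_k=\sigma_k\|v\|_{X_k}$.

Once $c\gamma_k\le1$, the update of $\tilde\eta_k$ is a convex combination, so $\tilde\eta_k$ is bounded. Then (2) gives $|\tilde r_{k+1}|_{k+1}\le|\tilde r_k|_k+C\gamma_k$, and the last bound follows. □

Thus the first $N$ iterates contribute at most $CN^{2-a}$ to the sum in (11), which is comparable to $\epsilon t$ when $N$ is of order $(\epsilon t)^{1/(2-a)}$. We now show that such a contribution can occur, and that no other way of producing an error is substantially more likely.

**Proposition 4.** *Let Assumption 3 and (11) hold. There are constants $c_1,c_2>0$ such that, for every $\epsilon>0$ and all sufficiently large $t$,*
$$\exp\{-c_2(\epsilon t)^{1/(2-a)}\}\le\Pr(\|\bar r_t-r^*\|>\epsilon)\le\exp\{-c_1(\epsilon t)^{1/(2-a)}\}.$$
*The upper bound does not require Assumption 3.*

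*Proof.* Let
$$N=\lceil(\vartheta\epsilon t)^{1/(2-a)}\rceil,\qquad L=\lceil\log^2t\rceil,$$
where $\vartheta>0$ will be chosen later. Note that $N=o(t)$. Below, the constants $C$ do not depend on $\vartheta$, and the $o(\cdot)$ terms are uniform over trajectories and blocks.

*Blocks.* Cover $[N,t]$ by consecutive blocks of length $L$, starting at the times $m_j=N+jL$. Put $\tau_j=L\gamma_{m_j}=o(1)$ and
$$\zeta_j=\frac1L\Big\|\sum_{k\in\text{block }j}\big(G_k-G(Q_P),\ q_k-q(Q_P)\big)\Big\|\le C.$$
Let $\Lambda(\zeta)$ be the total length of the blocks with $\zeta_j>\zeta$.

Fix $\zeta>0$. By Lemma 4 and Azuma's inequality, for large $t$ the probability that $\zeta_j>\zeta$, given the past of block $j$, is at most $e^{-2c_\zeta L}$ for some $c_\zeta>0$. There are at most $t\le e^{c_\zeta L}$ blocks. A union bound over sets of $\lfloor D/L\rfloor+1$ blocks gives
$$\Pr\big(\Lambda(\zeta)>D\mid x_0,\ldots,x_N\big)\le e^{-c_\zeta\max\{D,L\}},\qquad D\ge0. \tag{12}$$

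*A Lyapunov function.* Define
$$W(k)=|\tilde r_k-r^*|_k+\kappa|\tilde\eta_k-\eta^*|,\qquad\kappa=1+4\|\bar z(Q_P)\|/c,$$
and put $W_j=W(m_j)$. By (2) and Lemma 6,
$$W(k+1)\le W(k)+C\gamma_k,\qquad W_0\le CN^{1-a}. \tag{13}$$

Let $d_k=\theta_k-\theta(Q_P)$. Within block $j$ we have $\gamma_k=(1+o(1))\gamma_{m_j}$ and $\|d_k-d_{m_j}\|\le C\tau_j(1+W_j)$. Hence
$$\|d_{m_{j+1}}-(I+\tau_jG(Q_P))d_{m_j}\|\le C\tau_j(\zeta_j+o(1))(1+W_j).$$
Choose $\nu\in(0,c/4]$ such that $v'Av\le-2\nu\|v\|^2$ for all $v$. Using the choice of $\kappa$, the norm comparison in Lemma 6, and $\gamma_{m_j}=o(\tau_j)$, we obtain
$$W_{j+1}\le(1-2\nu\tau_j)W_j+C\tau_j(\zeta_j+o(1))(1+W_j).$$
So there is a constant $\zeta_*>0$, independent of $\epsilon$, such that
$$W_{j+1}\le(1-\nu\tau_j)W_j+C\tau_j(\zeta_j+o(1))\qquad\text{if }\zeta_j\le\zeta_*. \tag{14}$$

Suppose that $\Lambda(\zeta_*)\le N$. The blocks in (14) satisfy $W_{j+1}\le\max\{W_j,C\}$. By (13), the other blocks together increase $W$ by at most $C\gamma_NN$. Thus $W_j\le CN^{1-a}$ for all $j$, and every block satisfies
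$$W_{j+1}\le(1-\nu\tau_j)W_j+C\tau_j\big(\zeta_j+o(1)+N^{1-a}\mathbf 1_{\{\zeta_j>\zeta_*\}}\big).$$

We divide this inequality by $\gamma_{m_j}$ and sum over $j$. Since $W_0/\gamma_N\le CN$ and $\gamma_{m_j}^{-1}-\gamma_{m_{j-1}}^{-1}=o(L)$, summation by parts gives
$$\sum_jLW_j\le C\sum_jL\zeta_j+CN^{1-a}\Lambda(\zeta_*)+o(t).$$
If also $\Lambda(\zeta)\le\zeta t$, then $\sum_jL\zeta_j\le C\zeta t$. We take $\zeta$ to be a sufficiently small multiple of $\epsilon$, and use (13) inside the blocks. For large $t$, we conclude that
$$\sum_{k=N}^t\|\tilde r_k-r^*\|\le\frac{\epsilon t}2+CN^{1-a}\Lambda(\zeta_*)\qquad\text{if }\Lambda(\zeta_*)\le N\text{ and }\Lambda(\zeta)\le\zeta t. \tag{15}$$

*The upper bound.* Under the two conditions in (15), Lemma 6 gives
$$\sum_{k=0}^t\|\tilde r_k-r^*\|\le\frac{\epsilon t}2+CN^{2-a}.$$
This is at most $\epsilon t$ if $\vartheta$ is a sufficiently small constant. By (12), the two conditions fail with probability at most $e^{-c_{\zeta_*}N}+e^{-c_\zeta\zeta t}$. The second term is negligible because $N=o(t)$, and the upper bound follows.

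*The lower bound.* We prescribe the first $N$ transitions. The trajectory goes to state 1 by a shortest admissible route. It then repeats the following cycle: rest at state 1 for $\lceil\sqrt N\rceil$ steps, take a shortest route to state 2, rest there equally long, and take a shortest route back. This prefix has probability at least $e^{-\ell N}$.

Let $Q_N$ be the stationary law of the cycle, and write $\bar z=\bar z(Q_N)$. Since $Q_N\to(Q^1+Q^2)/2$,
$$b(Q_N)\to b^\circ=\frac{(g(1,1)-g(2,2))(\phi(1)-\phi(2))}{4(1-\lambda)}\ne0.$$
We claim that, uniformly in $k\le N$,
$$\tilde r_k=\Gamma(0,k)\,b^\circ+o(N^{1-a}). \tag{16}$$

For $k\le m=\lceil N^{3/4}\rceil$, this follows from Lemma 6. For later times, write
$$\frac{\tilde r_{k+1}-\tilde r_k}{\gamma_k}-b(Q_N)=\big[(z_k-\bar z)g_k-b(Q_N)\big]-(z_k-\bar z)\tilde\eta_k+\bar z(g_k-\tilde\eta_k)+Z_k\tilde r_k.$$
We multiply by $\gamma_k$, sum from $m$ to any time before $N$, and bound the four terms on the right.

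- The sums of $(z_k-\bar z)g_k-b(Q_N)$ and of $z_k-\bar z$ over any interval of the prefix are $O(\sqrt N)$. On $[m,\infty)$, the sequences $\gamma_k$ and $\gamma_k\tilde\eta_k$ have supremum and total variation $O(m^{1-2a})$. By summation by parts, the first two terms contribute $O(N^{5/4-3a/2})$.
- The third term telescopes by (2), and contributes $O(1)$.
- The matrix $Z_k$ vanishes unless the state changes, which happens $O(1)$ times per cycle. By Lemma 6, the last term contributes at most $CN^{1-a}(\gamma_m+N^{1/2-a})$.

Since $1/2<a<1$, all these contributions are $o(N^{1-a})$, which proves (16). Summing (16), we obtain
$$\sum_{k<N}(\tilde r_k-r^*)=\frac{\gamma_0N^{2-a}}{(1-a)(2-a)}\,(b^\circ+o(1)).$$
If $\vartheta$ is a sufficiently large constant, the norm of this vector is at least $2\epsilon t$.

By (12), given the prefix, the event that $\Lambda(\zeta_*)=0$ and $\Lambda(\zeta)\le\zeta t$ has probability tending to 1. On this event, (15) shows that the remaining iterates contribute at most $\epsilon t/2$. Hence the error probability is at least $\frac12e^{-\ell N}$ for large $t$. □

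**Remark 3.** The experiments in [6] truncate the TD(λ) iterates to a large box. Truncation can restore only an exponent that vanishes with the size of the box. To see this, consider any almost surely convergent modification of (2), (11) that coincides with (2) while the iterates stay within distance $R$ of $r^*$.

By (8), continuity and $y_1=0$, we can choose $\alpha$ with $\|y_\alpha\|=R/4$. Use $P_\alpha$ during the last fraction $8\epsilon/R$ of the transitions. For large $R$, Lemma 5 and (7) show that, with probability tending to 1, the iterates stay in the ball during this period, and that $\|\bar r_t-r^*\|\to2\epsilon$ in probability. The change of measure used in (9) then bounds the exponent by $8\ell\epsilon/R$.

## 6 Concluding Remarks

We have shown that, for average cost problems, the least squares methods and recursive TD(λ) differ in the order of decay of their error probabilities. LSPE(λ) attains the optimal exponent with one fixed point iteration per sample, for every constant stepsize in the range considered. TD(λ) has exponent zero. With Polyak averaging and the value $a=0.8$ used in [6], the error probability of (2) is $\exp\{-\Theta(t^{5/6})\}$.

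Props. 3 and 4 use only part of Assumption 3. It suffices to have two states with self-transitions that differ both in their features and in their self-transition costs. The construction does not apply to discounted problems, where the temporal difference depends on the weight vector even while the chain rests at one state.

Our results are asymptotic in $t$ for a fixed problem, and we have not determined the constant in the exponent of Prop. 4. They also leave open whether data-dependent stepsizes, or nonlinear rules for combining the iterates, allow a method with $O(s)$ work per sample to attain $J(\epsilon)$ for all $\epsilon$.
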